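\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem*{example*}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\tesc}{t_{\rm esc}}
\newcommand{\ndata}{N_{\rm data}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\widetilde{\Omega}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\begin{center}
{\Large\bf The escape one layer at a time:\\[0.2cm]
limit laws of gradient flow from small initialisations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study gradient flow on a deep neural network whose initial Gaussian weights vanish, each layer as its own power of a small parameter. The network has at least two hidden layers, trainable biases initialised at zero, and a smooth activation with $\sigma(0)=0$ and $\sigma'(0)=1$. It is fitted by least squares to linear measurements that satisfy two non-degeneracy conditions. We prove that, on every finite time window around the escape from the initial plateau, the trajectory has a limit law that depends neither on the powers nor on their prefactors. This holds for equal powers. It holds for networks with one input or one output, if they have two hidden layers or the powers are unimodal in the layer index. It extends to two inputs or two outputs, apart from one tie among the powers and from hidden layers of width one. The limit is labelled by one uniformly distributed unit vector per hidden layer, and is independent of the rescaled escape time, which we also compute. For tanh networks these vectors remain visible in the fitted function at almost every time, so the uncertainty due to the initial condition does not vanish with its size. The results cover the architecture and the initialisations of a recent fit of parton distribution functions by Chiefa, Del Debbio and Kenway. They establish, in this limit, the proposal that the initialisation scale sets when the network moves and not where it goes. Of the 710 random weights of that architecture, exactly 43 degrees of freedom survive the escape.
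\end{abstract}

\tableofcontents

\section{Introduction}

When an ill-posed inverse problem is solved with a neural network (NN), part of the answer comes from the data and part from the random initial condition. In the determination of parton distribution functions (PDFs)~\cite{nnpdf}, the second part enters the published uncertainty. If the neural tangent kernel (NTK)~\cite{ntk} is constant, the two parts can be separated exactly~\cite{cdk0,cdk}. The initial condition then contributes linearly, and its contribution vanishes when the initial function does.

Making the weights small, however, takes the network out of this regime. Chiefa, Del Debbio and Kenway~\cite{cdk} explored the consequences by raising the Glorot variance of each layer to a power $\gamma$. For large $\gamma$ the loss stalls, and the NTK then changes abruptly. From the drift of its eigenvectors they inferred that $\gamma$ fixes the time of this event but not its outcome, and they attributed the outcome to the data. These are two separate statements. The first says that the fit has a limit which does not depend on how the initialisation is sent to zero. The second suggests that this limit is not random.

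The first statement involves a difficulty that is absent when all the weights are multiplied by one small factor. The Glorot variance depends on the layer, so as $\gamma\to\infty$ the layers vanish at \emph{different rates}. The smallest layers grow first, while the others act as fixed random matrices, and the larger layers join in one after another. The features selected in the early stages therefore depend on the hierarchy of scales. Moreover, only the first stage can start from a random point with a density. Every later stage starts on a single orbit, to which theorems on the almost sure avoidance of saddles do not apply.

\subsubsection*{Our contribution}

We follow this cascade through all its stages and into the non-linear regime. For the hierarchies specified in Section~\ref{sec:results}, which include that of Ref.~\cite{cdk}, we show that the trajectory seen from the escape time converges almost surely. The law of the limit is the same for all of them, although the escape times differ by arbitrary powers (Theorem~\ref{thm:main}). For a scalar output, with any depth and any powers, we prove the weaker statement that all limit points belong to the same family of orbits.

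We then show that, for tanh networks, the limit is random (Theorem~\ref{thm:memory}). At almost every time, the fitted function depends on $\sum_\ell(n_\ell-1)$ degrees of freedom of the initial condition, where $n_\ell$ are the hidden widths. If training ends at a non-degenerate interpolant of $\ndata$ measurements, at most $\ndata-1$ of these are lost at infinite time. All the results concern gradient flow at fixed widths.

\subsubsection*{Related works}

Limit trajectories for vanishing initialisation were constructed for matrix factorisation in Ref.~\cite{lll} and for deep linear networks in Ref.~\cite{jacot}. Kumar and Haupt~\cite{kh} treat homogeneous networks with one common scale, assuming that the initial direction is attracted by a non-degenerate maximum of the leading term of the loss. Our networks are not homogeneous, and the maxima form a manifold. The closest result is due to Zhao, Bai and Zhang~\cite{zbz}. For one hidden layer and one common scale, they show that the limit trajectory is determined by a unit vector built from the initial weights, which is the analogue of our labels. In their case the saddle is strict and the early dynamics is linear.

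For deeper networks with smooth activations, the blow-up of the leading-order dynamics is studied for three layers in Ref.~\cite{cl}. The length of the plateau, including the role of the number of small layers, is analysed in Ref.~\cite{rd}. Ref.~\cite{zsl} points out that rank-one weights are in general not preserved by the training of a tanh network. The identifiability of deep tanh networks goes back to Ref.~\cite{feff}, and the parameters at which their tangent vectors are independent are characterised in Ref.~\cite{gt}. Lemma~\ref{lem:indep} is a simple variant of the latter result that allows the input $(x,\log x)$. We are not aware of an earlier limit law for the trajectory of a deep non-homogeneous network, or of a proof that such a law is independent of the hierarchy of scales.

\par\bigskip\noindent
Section~\ref{sec:framework} fixes the setting and states the results. Section~\ref{sec:cascade} analyses the cascade in the deep linear approximation, and Section~\ref{sec:full} transfers the analysis to the full network. The dependence on the initial condition is the subject of Section~\ref{sec:memory}, and Section~\ref{sec:conclusions} lists what remains open. Two algebraic computations are given in the appendices.

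\section{Theoretical framework and main results}
\label{sec:framework}

\subsection{Model, data and initialisation}

\paragraph{The network.}
We fix $L\geq3$ and widths $n_0,\dots,n_L$, and set
\begin{equation}
 h_0=X,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma(z_\ell),\qquad f_\theta(X)=z_L .
\end{equation}
The activation is smooth, with $\sigma(0)=0$ and $\sigma'(0)=1$. All weights and biases are collected in $\theta$. Norms are Euclidean.

\paragraph{The loss.}
Given inputs $X_\alpha\in\R^{n_0}$, matrices $F_\alpha\in\R^{\ndata\times n_L}$ and data $Y\in\R^{\ndata}$, training is
\begin{equation}
 \dot\theta=-\nabla\loss,\qquad \loss=\frac12\Big|Y-\sum_\alpha F_\alpha f_\theta(X_\alpha)\Big|^2 .
 \label{eq:flow}
\end{equation}
Solutions exist for all positive times, because $\int|\dot\theta|^2dt$ is bounded by the initial loss. Ordinary regression is a special case. In the fit of Ref.~\cite{cdk}, $X_\alpha=(x_\alpha,\log x_\alpha)$, the data are whitened, and $F_\alpha$ contains the FK tables and the preprocessing factors. We condition on the pseudodata, the training split and the preprocessing exponents of a replica.

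Let $\bar F=\sum_\alpha F_\alpha$. We assume throughout that $H=\bar F^T\bar F$ \emph{is invertible}. The best constant output, its residual and its loss are
\begin{equation}
 c_*=H^{-1}\bar F^TY,\qquad Y_\perp=Y-\bar Fc_*,\qquad \loss_*=\tfrac12|Y_\perp|^2 .
\end{equation}
The value $\loss_*$ is the height of the plateau. The escape from it is driven by
\begin{equation}
 G=\sum_\alpha F_\alpha^TY_\perp X_\alpha^T\in\R^{n_L\times n_0},\qquad \varphi(W)=\tr\big(G^TW_L\cdots W_1\big).
\end{equation}
Our second standing assumption is that \emph{the largest singular value of $G$ is positive and simple}. We fix a corresponding pair of unit singular vectors $u_L\in\R^{n_L}$ and $u_0\in\R^{n_0}$. For $\Delta>0$, the escape time $\tesc$ is the first time at which $\loss=\loss_*-\Delta$.

\paragraph{Initialisation.}
We write $\theta^\eps$ for the solution with
\begin{equation}
 W_\ell(0)=\kappa_\ell\,\eps^{a_\ell}\,\Omega_\ell,\qquad b_\ell(0)=0,
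 \label{eq:init}
\end{equation}
where $\kappa_\ell,a_\ell>0$ are fixed and the entries of the $\Omega_\ell$ are independent standard normal variables. The exponents in decreasing order are $a_{(1)}\geq\dots\geq a_{(L)}$. The family of Ref.~\cite{cdk} is
\begin{equation}
 \eps=e^{-\gamma/2},\qquad \kappa_\ell=1,\qquad a_\ell=\log\frac{n_\ell+n_{\ell-1}}2 .
 \label{eq:glorot}
\end{equation}

\subsection{The limit of vanishing initialisation}
\label{sec:results}

We call the exponents \emph{unimodal} if every set $\{\ell:a_\ell\geq a\}$ consists of consecutive layers.

\begin{definition*}
The exponents are \emph{admissible} in each of the following cases:
\begin{enumerate}
\item[(a)] they are all equal;
\item[(b)] $\rank G=1$, and either $L=3$ or they are unimodal;
\item[(c)] $\rank G=2$, all hidden widths are at least two, either $L=3$ or they are unimodal, and the tie $a_{(1)}>a_{(2)}=a_{(3)}$ does not occur.
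\end{enumerate}
\end{definition*}

Note that $\rank G\leq\min(n_0,n_L)$. The architecture $(2,25,20,8)$ of Ref.~\cite{cdk} has $L=3$, $\rank G\leq2$ and three distinct exponents in eq.~\eqref{eq:glorot}, so it is admissible. So is every deeper version of it with a constant hidden width of at least eight.

The limit orbits are labelled by
\begin{equation}
 u=(u_1,\dots,u_{L-1})\in\mathbb S=\prod_{\ell=1}^{L-1}S^{n_\ell-1},\qquad D=\dim\mathbb S=\sum_{\ell=1}^{L-1}(n_\ell-1).
\end{equation}

\begin{theorem}[Limit law]
\label{thm:main}
Fix a sufficiently small $\Delta>0$. There is a family of solutions $\theta_u(t)$ of eq.~\eqref{eq:flow}, continuous and injective in $(u,t)\in\mathbb S\times\R$, with $\loss(\theta_u(0))=\loss_*-\Delta$ and
\begin{equation}
 W_\ell=\rho\,u_\ell u_{\ell-1}^T+O(\rho^2),\qquad b_1,\dots,b_{L-1}=O(\rho^2),\qquad b_L\to c_*
 \label{eq:asym}
\end{equation}
as $t\to-\infty$, where $\rho=\rho(t)\downarrow0$. The family does not depend on $a_\ell$ or $\kappa_\ell$. For admissible exponents there are random variables $u(\Omega)\in\mathbb S$ and $T(\Omega)\in(0,\infty)$ with the following properties.
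\begin{enumerate}
\item[(i)] Almost surely, as $\eps\to0$, $\theta^\eps(\tesc+t)\to\theta_u(t)$ uniformly on bounded intervals of $t$.
\item[(ii)] With $t_*=\eps^{-(a_{(3)}+\dots+a_{(L)})}$, almost surely
\begin{equation}
 \tesc\sim\begin{cases}T\,t_*&\text{if }a_{(2)}=a_{(3)},\\ T\,t_*\log(1/\eps)&\text{if }a_{(2)}>a_{(3)}.\end{cases}
\end{equation}
\item[(iii)] The label $u$ is uniformly distributed on $\mathbb S$ and is independent of $T$.
\end{enumerate}
If $\rank G=1$ and the exponents are arbitrary, then almost surely every sequence $\eps\to0$ has a subsequence along which the convergence in (i) holds for some $u\in\mathbb S$.
\end{theorem}

By (i) and (iii), the function and the NTK at a given time after the escape have the same limit law for all admissible initialisations. For the architecture of Ref.~\cite{cdk}, the value of $T$ found in Section~\ref{sec:proof} gives
\begin{equation}
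 \tesc\sim\frac{\gamma\log(28/27)}{2\,\|G\Omega_1^T\|_{\rm op}}\Big(\frac{27}{2}\Big)^{\gamma/2},\qquad\gamma\to\infty .
\end{equation}
Since $28/27$ is close to one, this asymptotic form is not meant to describe the values $\gamma\leq5$ simulated there.

For the second result we regard $f_\theta$ as a function of $x\in(0,1)$, along the curve $X=(x,x^2,\dots,x^{n_0})$ or, if $n_0=2$, along $X=(x,\log x)$. We use the topology of locally uniform convergence. We call $\theta$ \emph{regular} if the tangent vectors $\partial f_\theta/\partial\theta_\mu$ are linearly independent functions of $x$.

\begin{theorem}[Memory of the initial condition]
\label{thm:memory}
Let $\sigma=\tanh$ and $D\geq1$.
\begin{enumerate}
\item[(i)] For almost every $t$, almost every $u\in\mathbb S$ has a neighbourhood that is embedded in function space by $u\mapsto f_{\theta_u(t)}$. For uniform $u$, the law of $f_{\theta_u(t)}$ has no atoms.
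\item[(ii)] Suppose that $\theta_{u^*}(t)$ converges, as $t\to\infty$, to a regular point of zero loss at which the Jacobian of the predictions has rank $\ndata$. Then $\theta_u(\infty)$ exists for $u$ in a compact neighbourhood $U$ of $u^*$, and the functions $f_{\theta_u(\infty)}$, $u\in U$, form a set of topological dimension at least $D+1-\ndata$. For admissible exponents, $\theta^\eps(\infty)\to\theta_{u}(\infty)$ almost surely on the event $u(\Omega)\in U$.
\end{enumerate}
\end{theorem}

The architecture of Ref.~\cite{cdk} has 710 random weights and $D=24+19=43$.

\section{The cascade in the deep linear approximation}
\label{sec:cascade}

In this section we study the gradient ascent of $\varphi$ with some of the layers held fixed. We first collect the properties of a single stage, and then show how one stage hands over to the next.

\subsection{A single stage}

Let $p$ be a homogeneous polynomial of degree $d\geq2$, and write a solution of $\dot y=\nabla p$ as $y=\varrho\,\omega$ with $|\omega|=1$. Where $p>0$,
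\begin{equation}
 \dot\varrho=d\,p(\omega)\varrho^{d-1},\qquad \varrho\frac{d\omega}{d\varrho}=\cV(\omega)\equiv\frac{\operatorname{grad}p(\omega)}{d\,p(\omega)},
 \label{eq:polar}
\end{equation}
with the gradient taken on the sphere. We call a compact manifold $S$ of critical points on the sphere \emph{attracting} if $p>0$ on $S$ and the Hessian is negative definite in the directions normal to $S$. The next lemma bounds the drift along such a manifold independently of the length of the stage.

\begin{lemma}
\label{lem:trap}
Let $S$ be attracting. Suppose that $d\omega/d\log\varrho=\cV(\omega)+e$ and that $\omega$ starts within $\eta$ of $\omega_*\in S$. As long as $\eta+\int|e|\,d\log\varrho$ is below a constant depending only on $p$ and $S$,
\[
 |\omega-\omega_*|\leq C\Big(\eta+\int|e|\,d\log\varrho\Big).
\]
\end{lemma}

\begin{proof}
Near $S$, the distance $\chi$ from $S$ satisfies $d\chi/d\log\varrho\leq-c_1\chi+|e|$ with $c_1>0$, and $|\cV|\leq C\chi$. The first inequality bounds $\int\chi\,d\log\varrho$ by $C(\eta+\int|e|\,d\log\varrho)$. The second then bounds the length of the path, which therefore stays near $S$.
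\end{proof}

When the moving layers are consecutive, $p$ is a \emph{chain},
\begin{equation}
 p(y)=\tr\big(B^Ty_d\cdots y_1\big).
\end{equation}
To a pair $(v_d,v_0)$ of singular vectors of $B$ we associate the manifold of points $y_\ell=d^{-1/2}v_\ell v_{\ell-1}^T$, with arbitrary unit vectors $v_1,\dots,v_{d-1}$. We denote it by $S$ for the first singular pair and by $S'$ for the second. A critical point on the sphere is \emph{positive} if $p>0$ there.

\begin{lemma}
\label{lem:chain}
Let $p\neq0$ be linear in each of $d\geq2$ blocks of variables.
\begin{enumerate}
\item[(i)] On almost every orbit $p$ becomes positive. Whenever it does, $\varrho\to\infty$, in finite time if $d\geq3$, and $\omega$ converges to a positive critical point.
\end{enumerate}
Suppose further that $p$ is a chain and that the largest singular value of $B$ is simple.
\begin{enumerate}
\item[(ii)] The manifold $S$ is attracting, and on almost every orbit $\omega$ converges to a point of $S$.
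\item[(iii)] If $\rank B=1$, every positive critical point lies in $S$. If $\rank B=2$, $d\geq3$ and one inner width equals one, the positive critical set is $S\cup S'$, and the Hessian is non-degenerate in the directions normal to $S'$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:chain}.

\subsection{From one stage to the next}

Let $\lambda_1\ll\dots\ll\lambda_m$ be the distinct values of $\eps^{a_\ell}$ with $a_\ell\leq a_{(2)}$. The layers that move during stage $k$ are
\begin{equation}
 I_k=\{\ell:\eps^{a_\ell}\leq\lambda_k\}.
\end{equation}
Thus $I_1$ contains at least two layers and $I_m$ contains all of them. We show in Section~\ref{sec:transient} that the relaxation of the output bias multiplies $W_L$ by a deterministic invertible matrix $\Lambda$. Accordingly we set
\begin{equation}
 \Om_\ell=\kappa_\ell\Omega_\ell\quad(\ell<L),\qquad \Om_L=\kappa_L\Lambda\Omega_L,
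\end{equation}
except that $\Om_\ell=0$ for the layer with $a_\ell>a_{(2)}$, if there is one. Let $\varphi_k$ be $\varphi$ as a function of the layers in $I_k$, with every other layer fixed to $\Om_\ell$. The \emph{first orbit} is the solution of $\dot y=\nabla\varphi_1$ that starts from $(\Om_\ell)_{\ell\in I_1}$.

Suppose that $k<m$ and that $\varphi_k$ has an attracting manifold $S_k$. Write the argument of $\varphi_{k+1}$ as $(\zeta\omega,V)$. Here $\zeta\omega$, with $|\omega|=1$, collects the layers in $I_k$, and $V$ collects those in $I_{k+1}\setminus I_k$. Where $\varphi_{k+1}>0$, its gradient ascent reads
\begin{equation}
 \zeta\frac{d\omega}{d\zeta}=\cV_V(\omega),\qquad
 \zeta\frac{dV}{d\zeta}=\zeta^2\,\frac{\nabla_V\varphi_{k+1}(\omega,V)}{|I_k|\,\varphi_{k+1}(\omega,V)},
 \label{eq:handover}
\end{equation}
where $\cV_V$ is the field of eq.~\eqref{eq:polar} for $\varphi_{k+1}(\cdot,V)$. In the time $\log\zeta$ this is an analytic vector field in $(\zeta,\omega,V)$. For $\omega_*\in S_k$ it has an equilibrium at $(0,\omega_*,\Om)$, with a simple eigenvalue $1$ and all other eigenvalues non-positive.

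We use the strong unstable manifold theorem in the following form. At such an equilibrium, the orbits that converge exponentially in backward time form an analytic curve, which depends analytically on parameters~\cite{cfl}. Hence eq.~\eqref{eq:handover} has exactly one solution for small $\zeta>0$ with $(\omega,V)=(\omega_*,\Om)+O(\zeta)$. We call it the \emph{hand-over orbit} from $\omega_*$.

\begin{lemma}
\label{lem:cascade}
For admissible exponents, the following holds almost surely. The maxima of each $\varphi_k$ on the sphere form an attracting manifold $S_k$. The direction of the first orbit converges to a point of $S_1$. The direction of every hand-over orbit from $S_k$ converges to a point of $S_{k+1}$.
\end{lemma}

\begin{proof}
For equal exponents $m=1$, and the claim is Lemma~\ref{lem:chain}(ii).

\emph{Unimodal exponents: the first stage.} Each $\varphi_k$ is a chain, whose matrix $B_k$ is $G$ multiplied on both sides by the transposed fixed layers. It has rank at most two. The equality of its two leading singular values, which includes $B_k=0$, is a polynomial condition on the fixed layers. For $k<m$ the condition fails when these layers are chosen so that $B_k$ has rank one. Hence it has probability zero, and $S_k$ is attracting.

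If $|I_1|=2$, the first orbit solves a linear equation with a symmetric matrix. Its initial point almost surely has a non-zero component in the top eigenspace, even if one of the two layers starts at zero. If $a_{(1)}=a_{(2)}$, the initial point has a density and Lemma~\ref{lem:chain}(ii) applies. The remaining case is $a_{(1)}>a_{(2)}=a_{(3)}$, where $\rank G=1$. Then initially $\varphi_1=0$ and almost surely $\nabla\varphi_1\neq0$. So $\varphi_1$ becomes positive, and Lemma~\ref{lem:chain}(i) and (iii) apply.

\emph{Unimodal exponents: the later stages.} On a hand-over orbit $\varphi_{k+1}>0$, which settles the case $\rank B_{k+1}=1$. Otherwise fix $B_{k+1}$ of rank two, and regard the initial value $V$ of the new layers as a parameter. It is independent of $B_{k+1}$ and has a density. Let $\mathcal U$ be the open set of $V$ for which the two leading singular values of $B_k$ differ. The points of $S_k$ are related by orthogonal maps of the hidden layers inside $I_k$, so the fate of the hand-over orbit depends only on $V$. Let $\mathcal Z\subset\mathcal U$ be the set where its direction does not converge to $S_{k+1}$. We prove three facts.

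First, $\mathcal Z$ is a closed analytic subset of $\mathcal U$. Consider a hidden layer inside $I_k$, and fix its unit vector in $\omega_*$. By uniqueness, every orthogonal map of this layer that fixes the vector also fixes the orbit. The orbit therefore lies in a subspace on which $\varphi_{k+1}$ is a chain with an inner width equal to one. By Lemma~\ref{lem:chain}(iii), its direction converges to $S$ or to $S'$. The basin of $S$ is open, so the stable set of $S'$ is closed in $\{\varphi_{k+1}>0\}$. Now $S'$ is a normally non-degenerate orbit of a compact group of symmetries. Its local stable set is thus an analytic submanifold, namely the union of the translates of the strong stable manifold of one point. An orbit that comes close to $S'$ and then leaves its neighbourhood exceeds the critical value and cannot return. Hence the whole stable set is an embedded analytic submanifold. Finally, $\omega_*$ can be chosen locally analytic in $V$, and the point of the hand-over orbit at a small fixed $\zeta$ is then analytic in $V$ as well.

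Second, $\mathcal U$ is connected, because its complement is algebraic of codimension at least two. To see this, consider first $B_k=0$. Multiply $B_{k+1}$ by the new layers one at a time. One of them must annihilate a non-zero matrix, which is at least two linear conditions since the hidden widths are at least two. The only other points of the complement have $\rank B_k=2$. Let $g\in GL_2(\R)$ act on a new layer adjacent to $B_{k+1}$, through the plane of singular vectors of $B_{k+1}$ on that side. Along an orbit of this action, the non-zero singular values of $B_k$ are those of $M_1gM_2$, with fixed invertible $2\times2$ matrices $M_1,M_2$. They coincide only if $M_1gM_2$ is a multiple of an orthogonal matrix, which has codimension two.

Third, $\mathcal Z\neq\mathcal U$. Take the new layers of the form $v_\ell v_{\ell-1}^T$, where the two outermost vectors of the chain are the first singular pair of $B_{k+1}$. The subspace in which every layer is a multiple of $v_\ell v_{\ell-1}^T$ is invariant and contains the hand-over orbit. Its positive critical points lie in $S_{k+1}$.

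A proper closed analytic subset of a connected open set has measure zero. This proves the claim for unimodal exponents.

\emph{Three layers, not unimodal.} Here $I_1=\{1,3\}$ and $\varphi_1=\tr(G^Ty_3\Om_2y_1)$. The positive eigenvalues of its Hessian are the products of the singular values of $G$ and of $\Om_2$. Almost surely the largest is simple and the first orbit has a component along it. The eigenvector is $(y_1,y_3)=(vu_0^T,\,u_3v'^T)$, where $(v',v)$ is the first singular pair of $\Om_2$. The affine space $y_1\in\R\,vu_0^T$, $y_2\in\Om_2+\R\,v'v^T$, $y_3\in\R\,u_3v'^T$ is invariant under $\nabla\varphi$ and contains the hand-over orbit. The limiting direction is then a positive critical point built from $u_0,v,v',u_3$, so it lies in $S_2$.
\end{proof}

\section{The training dynamics of the full network}
\label{sec:full}

We now restore the biases and the non-linearity. The output bias moves on a timescale of order one, much faster than everything else, and we begin by separating it.

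\subsection{The output bias and the escape orbits}

Let $w$ collect all parameters except $b_L$, and let $r=|w|$. The non-constant part of the network is
\begin{equation}
 N(X)=f_\theta(X)-f_\theta(0)=\int_0^1W_LD_{L-1}W_{L-1}\cdots D_1W_1X\,ds,
 \label{eq:N}
\end{equation}
where $D_\ell=\operatorname{diag}\sigma'(z_\ell(sX))$ is smooth in $w$ and equals $1+O(r)$. For given $w$, the best output bias is
\begin{equation}
 c(w)=c_*-W_Lh_{L-1}(0)-H^{-1}\bar F^T\sum_\alpha F_\alpha N(X_\alpha).
 \label{eq:c}
\end{equation}
Put $\beta=b_L-c(w)$ and $|\beta|_H^2=\beta^TH\beta$, and let $P$ be the orthogonal projector with kernel $\operatorname{Im}\bar F$. Then
\begin{equation}
 \loss=\loss_0(w)+\tfrac12|\beta|_H^2,\qquad \loss_0=\frac12\Big|Y_\perp-P\sum_\alpha F_\alpha N(X_\alpha)\Big|^2=\loss_*-\varphi+O(r^{L+1}).
 \label{eq:split}
\end{equation}
With $c'$ the Jacobian of $c$, which is $O(r)$, the flow becomes
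\begin{equation}
 \dot w=-\nabla\loss_0+c'^TH\beta,\qquad \dot\beta=-(1+c'c'^T)H\beta+c'\nabla\loss_0 .
 \label{eq:wbeta}
\end{equation}
If $\nu$ is the smallest eigenvalue of $H$, it follows that
\begin{equation}
 \frac{d}{dt}|\beta|_H\leq-\nu|\beta|_H+C|c'\nabla\loss_0|\leq-\nu|\beta|_H+\tfrac12\nu Kr^L
 \label{eq:beta}
\end{equation}
for $r\leq1$, with a constant $K$ that we now fix.

Write $w=r\omega$ and $\beta=r^L\hat\beta$. Let $\omega_u$ be the unit vector with $W_\ell=L^{-1/2}u_\ell u_{\ell-1}^T$ and zero hidden biases. These vectors form an attracting manifold for $\varphi$ as a function of $w$. Indeed, adding variables on which $\varphi$ does not depend only adds negative directions to the Hessian on the sphere.

\begin{lemma}
\label{lem:escape}
There are $r_0,C>0$ such that, for each $u\in\mathbb S$, exactly one orbit is parametrised by $r\in(0,r_0]$ with $|\omega-\omega_u|\leq Cr$ and $|\hat\beta|_H\leq K$. If a sequence of solutions passes through points with $r\to0$, $\omega\to\omega_u$ and $|\hat\beta|_H\leq K$, then it converges to this orbit at every $r\in(0,r_0]$.
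\end{lemma}

\begin{proof}
For $\omega$ near $\omega_u$ and bounded $\hat\beta$, eq.~\eqref{eq:wbeta} takes the form
\begin{equation}
 \dot r=r^{L-1}g_0,\qquad r\frac{d\omega}{dr}=\cV(\omega)+rg_1,\qquad r^{L-1}\frac{d\hat\beta}{dr}=\frac{-H\hat\beta+g_2}{g_0}.
 \label{eq:blowup}
\end{equation}
The $g_i$ are smooth in $(r,\omega,\hat\beta)$, and $g_0=L\varphi(\omega)+O(r)>0$. The derivatives of $g_0$ and $g_2$ with respect to $\hat\beta$ are $O(r)$, because $L\geq3$. As $r$ increases, eq.~\eqref{eq:beta} preserves $|\hat\beta|_H\leq K$. For the given sequence, Lemma~\ref{lem:trap} yields $|\omega-\omega_u|\leq Cr+o(1)$ up to a fixed $r_0$. By the Arzel\`a--Ascoli theorem, every subsequence has a limit point, which is an orbit with the stated bounds. This proves existence, and convergence follows once we have uniqueness.

For small $r_0$, the differences between two such orbits obey
\[
 r\frac{d|\delta\omega|}{dr}\leq\tfrac18|\delta\omega|+Cr|\delta\hat\beta|,\qquad
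 r^{L-1}\frac{d|\delta\hat\beta|}{dr}\leq-c_1|\delta\hat\beta|+C|\delta\omega| .
\]
The first inequality holds because the derivative of $\cV$ at $\omega_u$ is negative semi-definite. Let $E=\max(|\delta\omega|,r^{1/2}|\delta\hat\beta|)$. Where the first entry is the larger, $r\,dE/dr\leq(\frac18+Cr^{1/2})E$. Where the second is the larger, $r\,dE/dr\leq[\frac12-r^{2-L}(c_1-Cr^{1/2})]E$. So for small $r_0$ the function $r^{-1/4}E$ is non-increasing. It is $O(r^{1/4})$ as $r\to0$, and hence vanishes.
\end{proof}

Compactness and uniqueness show that these orbits depend continuously on $u$. By eq.~\eqref{eq:split}, their loss at a small fixed $r_0$ is below $\loss_*$ by an amount that is uniform in $u$. For any smaller $\Delta$ we fix the origin of time by $\loss=\loss_*-\Delta$. This defines $\theta_u(t)$, and eq.~\eqref{eq:asym} holds with $\rho=r/\sqrt L$. A point of the orbit determines $u$ through the backward limit of $\omega$, and $t$ through the strictly decreasing loss, which proves injectivity.

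\subsection{The plateau, layer by layer}
\label{sec:transient}

The error term in eq.~\eqref{eq:split} can be far larger than $\varphi$ when the layers have different sizes. We therefore need an estimate that is relative to each layer. Given a non-decreasing function $\lambda(t)\in[\lambda_1,\lambda_m]$, define
\begin{equation}
 \rho_\ell=\max(\lambda,\eps^{a_\ell}),\qquad \rho_{>\ell}=\prod_{j>\ell}\rho_j,\qquad \Pi=\prod_\ell\rho_\ell,\qquad \tau(t)=\int_0^t\frac{\Pi}{\lambda^2}\,dt' .
\end{equation}
At least two of the $\rho_\ell$ equal $\lambda$, so $\Pi\leq\lambda^2\lambda_m$.

\begin{lemma}
\label{lem:reduction}
Fix $C_0$ and let $\eps$ be small. As long as $|W_\ell|\leq C_0\rho_\ell$ for all $\ell$ and $\tau\leq C_0\log(1/\eps)$, we have $\beta=O(e^{-\nu t}+\Pi)$ and
\begin{equation}
 \dot W_\ell=\nabla_{W_\ell}\varphi+O(\lambda_m\Pi/\rho_\ell)+(\partial_{W_\ell}c)^TH\beta,\qquad
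 \dot b_\ell=O(\rho_{>\ell}e^{-\nu t}+\Pi)\quad(\ell<L).
\end{equation}
Moreover, $\partial_{W_\ell}c=O(\lambda_m\rho_\ell)$ and $h_\ell(0)=O(\rho_{>\ell}+\lambda)$ for $\ell<L$, and $\partial_{W_L}c=O(\rho_L)$.
\end{lemma}

\begin{proof}
Assume provisionally that $|b_\ell|\leq C_1\rho_{>\ell}+\lambda$ for $\ell<L$. Then $r=O(\lambda_m)$, and by induction on the layers $h_\ell(0)=O(\rho_{>\ell}+\lambda)=O(\rho_{\ell+1})$. Differentiating eq.~\eqref{eq:N} gives
\[
 N=O(\Pi),\qquad \partial_{b_\ell}N=O(\Pi),\qquad \partial_{W_\ell}(N-W_L\cdots W_1X)=O(\lambda_m\Pi/\rho_\ell).
\]
Hence $\nabla_{b_\ell}\loss_0=O(\Pi)$ and $\nabla_{W_\ell}(\loss_0+\varphi)=O(\lambda_m\Pi/\rho_\ell)$. From eq.~\eqref{eq:c},
\[
 \partial_{b_\ell}c=O(\rho_{>\ell}),\qquad \partial_{W_\ell}c=O(\rho_{>\ell}\rho_\ell+\Pi/\rho_\ell),
\]
which gives the stated bounds, since $\Pi/\rho_\ell\leq\lambda_m\rho_\ell$. It follows that $c'\nabla\loss_0=O(\Pi)$. As $\Pi$ is non-decreasing, eq.~\eqref{eq:beta} gives the bound on $\beta$, and eq.~\eqref{eq:wbeta} gives the two equations of motion. The coefficient of $\rho_{>\ell}e^{-\nu t}$ in the bound on $\dot b_\ell$ does not depend on $C_1$, while $\int\Pi\,dt\leq\lambda^2\tau=o(\lambda)$. For large $C_1$ the provisional bound is therefore strictly improved, and it holds throughout.
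\end{proof}

\paragraph{The initial transient.}
Take $\lambda=\lambda_1$ up to $t_0=\log^2(1/\eps)$, so that $\tau\leq\lambda_mt_0$. For $\ell<L$, Lemma~\ref{lem:reduction} shows that $W_\ell/\rho_\ell$ changes by $O(\lambda_mt_0)$. Up to $O(\lambda_m\rho_L)$, the derivatives of $c$ with respect to $W_L$ and $b_{L-1}$ are those of $-W_Lb_{L-1}$. Also $\beta=-e^{-Ht}c_*+O(\lambda_m)$, by eq.~\eqref{eq:wbeta}. Thus, up to $O(\lambda_m\rho_L)$,
\begin{equation}
 \dot W_L=v\,b_{L-1}^T,\qquad \dot b_{L-1}=W_L^Tv,\qquad v(t)=He^{-Ht}c_* .
\end{equation}
This linear system has exponentially decaying coefficients and acts in the same way on every neuron. Starting from $b_{L-1}=0$, it gives $W_L(\infty)=\Lambda W_L(0)$, where $\Lambda$ depends only on $H$ and $c_*$. It conserves $W_L^TW_L-b_{L-1}b_{L-1}^T$, so $\Lambda^T\Lambda\geq1$ and $\Lambda$ is invertible. For a scalar output, $\Lambda=\cosh c_*$. We conclude that, for some $\vartheta>0$,
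\begin{equation}
 W_\ell(t_0)/\rho_\ell=\Om_\ell+O(\eps^\vartheta).
 \label{eq:t0}
\end{equation}
For $t\geq t_0$ we have $e^{-\nu t}\leq\Pi$, and Lemma~\ref{lem:reduction} reduces to
\begin{equation}
 \frac{dW_\ell}{d\tau}=\frac{\lambda^2}{\Pi}\nabla_{W_\ell}\varphi+O\Big(\lambda_m\frac{\lambda^2}{\rho_\ell}\Big),\qquad \frac{db_\ell}{d\tau}=O(\lambda^2)\quad(\ell<L).
 \label{eq:reduced}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Fix a realisation for which Lemma~\ref{lem:cascade} holds. The hypotheses of Lemma~\ref{lem:reduction} are verified along the way, since each estimate below keeps $W_\ell/\rho_\ell$ bounded and each step takes $O(\log(1/\eps))$ units of $\tau$. The exponent $\vartheta>0$ may decrease from line to line.

\paragraph{Following the cascade.}
We prove the following statement by induction on $k$. There is a time at which the layers in $I_k$, divided by $\lambda_k$, converge to a point $y_k$, and the direction of the $\varphi_k$-orbit of $y_k$ tends to some $\omega_k\in S_k$. At that time $V_\ell\equiv W_\ell/\eps^{a_\ell}=\Om_\ell+O(\eps^\vartheta)$ for $\ell\notin I_k$. For $k=1$ this follows from eq.~\eqref{eq:t0} and Lemma~\ref{lem:cascade}.

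Assume the statement for some $k<m$ and set $\lambda=\lambda_k$. On bounded intervals of $\tau$, eq.~\eqref{eq:reduced} shows that the rescaled layers in $I_k$ converge to the $\varphi_k$-orbit, while the other $V_\ell$ move by $O(\eps^\vartheta)$. We follow this orbit until the norm $\varrho$ of the layers in $I_k$ equals $R\lambda_k$. Their direction $\omega$ is then within $\eta_R+o(1)$ of $\omega_k$, where $\eta_R\to0$ as $R\to\infty$.

Next we set $\lambda=\varrho/R$ and use $\zeta=\varrho/\lambda_{k+1}$ as the time. Near $(\omega_k,\Om)$, the rate $d\log\zeta/d\tau$ is bounded above and below, and eq.~\eqref{eq:reduced} gives
\[
 \Big|\zeta\frac{dV_\ell}{d\zeta}\Big|\leq C\frac{\varrho^2}{\eps^{2a_\ell}}\leq C\zeta^2,\qquad
 \Big|\zeta\frac{d\omega}{d\zeta}-\cV(\omega)\Big|\leq C|V-\Om|+O(\lambda_m).
\]
Here $\cV$ is the field of $\varphi_k$, and $C$ does not depend on $R$. Hence $|V-\Om|\leq C\zeta^2+O(\eps^\vartheta)$. The range of $\log\zeta$ has length $O(\log(1/\eps))$, so the terms of order $\eps^\vartheta$ and $\lambda_m$ integrate to $o(1)$. Lemma~\ref{lem:trap} then gives
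\[
 |\omega-\omega_k|\leq C(\eta_R+\zeta^2)+o(1)
\]
up to a small fixed $\zeta_0$. Let $\eps\to0$ and then $R\to\infty$. Every limit point of the trajectory on $(0,\zeta_0]$ solves eq.~\eqref{eq:handover}, with $(\omega,V)=(\omega_k,\Om)+O(\zeta^2)$. It is therefore the hand-over orbit from $\omega_k$, and we take for $y_{k+1}$ its point at $\zeta_0$. The layers outside $I_{k+1}$ have moved by $O(\eps^\vartheta)$, and Lemma~\ref{lem:cascade} completes the induction.

\paragraph{The escape.}
In the last stage $\omega_m=\omega_u$ for some $u=u(\Omega)$. We follow the orbit of $y_m$ until the weights first have norm $R\lambda_m$. At $t_0$ the hidden biases are $O(\lambda_m)$, independently of $R$, and afterwards they change by $o(\lambda_m)$. So the direction of $w$ is arbitrarily close to $\omega_u$ for large $R$. This stage lasts a time of order $\lambda_m^{2-L}\to\infty$. It starts with $\beta=O(\lambda_m^L)$, and during it $r$ does not exceed $1+o(1)$ times its final value. By eq.~\eqref{eq:beta}, it ends with $|\hat\beta|_H\leq K$.

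Letting $R\to\infty$ slowly, we can apply Lemma~\ref{lem:escape}. The loss cannot reach $\loss_*-\Delta$ while $r$ is small, and it decreases strictly along $\theta_u$. Continuous dependence on the initial point now gives (i).

\paragraph{The escape time.}
In stage $k$, one unit of $\tau$ lasts $\lambda_k^2/\Pi$. This equals $t_*$ for $k=1$. For $k>1$ it is at most $t_*$, and it is $o(t_*)$ if $|I_1|\geq3$. If $|I_k|\geq3$, eq.~\eqref{eq:polar} shows that the growth beyond norm $R\lambda_k$ takes $O(1/R)$ such units. For $k=m$ the same follows from eq.~\eqref{eq:blowup}. Also $t_0=o(t_*)$.

If $a_{(2)}=a_{(3)}$, then $|I_1|\geq3$, and $\tesc/t_*$ converges to the blow-up time $T$ of the first orbit. Otherwise $|I_1|=2$. Let $\mu$ be the largest eigenvalue of the Hessian of $\varphi_1$. Between $R\lambda_1$ and $\zeta_0\lambda_2$ we then have $t_*\,d\log\varrho/dt=\mu+O(\eta_R+\zeta^2)+o(1)$, and all the other steps last $O(t_*)$. This proves (ii), with $T=(a_{(2)}-a_{(3)})/\mu$ in the second case.

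\paragraph{The law of the label.}
Consider $\Omega_\ell\mapsto O_\ell\Omega_\ell O_{\ell-1}^T$, with orthogonal $O_\ell$ and $O_0=O_L=1$. This is not a symmetry of the network. It does, however, preserve $\varphi$ and the law of $\Omega$, and it commutes with multiplication by $\Lambda$. The variables $u$ and $T$ are determined by the orbits of Section~\ref{sec:cascade} alone, so they transform as $u_\ell\mapsto O_\ell u_\ell$ and $T\mapsto T$. Averaging over independent Haar-distributed $O_\ell$ proves (iii).

\paragraph{Rank one with arbitrary exponents.}
Almost surely $\varphi_1$ becomes positive on the first orbit. This is Lemma~\ref{lem:chain}(i) if $a_{(1)}=a_{(2)}$. Otherwise it holds because initially $\varphi_1=0$ and $\nabla\varphi_1\neq0$. Hence there is a time $t_1$ at which $|W_\ell|\asymp\rho_\ell$ and $q\equiv\varphi/\prod_\ell|W_\ell|\geq q_0>0$, uniformly in $\eps$.

From then on we take $\lambda^2=\lambda_1^2+\int_{t_1}^t\varphi\,dt'$, until $\lambda=\lambda_m$. While $q\geq q_0/2$, eq.~\eqref{eq:reduced} gives $d|W_\ell|^2/dt=2\varphi\,(1+O(\lambda_m))$. Thus $|W_\ell|\asymp\rho_\ell$ persists and $d\log\lambda/d\tau\asymp1$. Furthermore,
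\[
 \frac{d\log q}{d\tau}=\frac{\lambda^2}{\Pi}\sum_\ell\Big(\frac{|\nabla_{W_\ell}\varphi|^2}{\varphi}-\frac{\varphi}{|W_\ell|^2}\Big)+O(\lambda_m).
\]
Each term of the sum is non-negative, since $\langle W_\ell,\nabla_{W_\ell}\varphi\rangle=\varphi$. So $\log q$ decreases by at most $O(\lambda_m\log(1/\eps))$. When $\lambda=\lambda_m$, the point $W/\lambda_m$ therefore lies in a fixed compact subset of $\{\varphi>0\}$. By Lemma~\ref{lem:chain}(i) and (iii), any of its limit points can serve as $y_m$ in the argument for the escape. This proves the last assertion. \qed

\section{Dependence on the initial condition}
\label{sec:memory}

For a linear activation, all the orbits $\theta_u$ are related by symmetries and represent the same function. We now show that a tanh network tells them apart. The algebraic input is the following lemma, proved in Appendix~\ref{app:indep}.

\begin{lemma}
\label{lem:indep}
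Let $\sigma=\tanh$. Suppose that no column of $W_2,\dots,W_L$ vanishes, and that for every $\ell<L$ and every non-zero integer vector $k$, the vector $2k^TW_\ell$ is not an integer vector. Then $\theta$ is regular.
\end{lemma}

\subsection{Finite training times}

\begin{proof}[Proof of Theorem~\ref{thm:memory}(i)]
For almost every $u$, we have $k\cdot u_\ell\neq0$ for all hidden layers and all non-zero integer vectors $k$. By eq.~\eqref{eq:asym}, each $k^TW_\ell(t)$ with $\ell<L$ is then a non-constant analytic function of $t$. The same holds for each column of $W_2(t),\dots,W_L(t)$. So Lemma~\ref{lem:indep} applies at all but countably many times. By Fubini's theorem, for almost every $t$ the point $\theta_u(t)$ is regular for almost every $u$.

At a regular point, evaluating $f_\theta$ at finitely many suitable values of $x$ defines an immersion. Hence $\theta\mapsto f_\theta$ is locally an embedding, and so is its composition with the embedding $u\mapsto\theta_u(t)$. The regular parameters that represent a given function form a discrete set, which is countable. Each of them comes from at most one $u$, so the function has probability zero.
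\end{proof}

For such $t$, there is an input $X$ at which $f_{\theta_u(t)}(X)$ has positive variance. For admissible exponents, Theorem~\ref{thm:main} and Fatou's lemma, applied to two independent initialisations, then give
\begin{equation}
 \liminf_{\eps\to0}\operatorname{Var}_\Omega\,f_{\theta^\eps(\tesc+t)}(X)>0 .
\end{equation}

The effect can be computed at the start of the escape. By eq.~\eqref{eq:asym}, $z_1=\rho\,u_1(u_0\cdot X)+O(\rho^2)$. In the later hidden layers $z_\ell=O(\rho^2)$, so $\sigma'=1+O(\rho^4)$. Expanding the first layer, we find for bounded $X$
\begin{equation}
 f_{\theta_u}(X)=(\text{affine in }X)-\frac{\rho^{L+2}}{3}\Big(\sum_ju_{1,j}^4\Big)(u_0\cdot X)^3\,u_L+O(\rho^{L+3}).
\end{equation}
For a uniform unit vector in $\R^n$, the sum has mean $3/(n+2)$ and second moment $(9n+96)/[(n+2)(n+4)(n+6)]$. With $n=25$, the first non-linear coefficient thus fluctuates by about $27\%$ between initialisations, however small these are.

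\subsection{The end of training}

\begin{proof}[Proof of Theorem~\ref{thm:memory}(ii)]
Near $\theta_{u^*}(\infty)$, the rank condition gives $|\nabla\loss|^2\geq c_1\loss$. An orbit that comes sufficiently close to this point has remaining length $O(\sqrt{\loss})$. It therefore stays nearby and converges exponentially to a point of zero loss, which depends continuously on the orbit. This gives the neighbourhood $U$, the continuity of $u\mapsto\theta_u(\infty)$ and, by Theorem~\ref{thm:main}(i), the convergence of $\theta^\eps(\infty)$.

At each end point the Hessian of $\loss$ is positive semi-definite of rank $\ndata$. The orbits that converge to it exponentially form its strong stable manifold, a countable union of compact discs of dimension $\ndata$. Consider the map $(u,t)\mapsto\theta_u(\infty)$ on $U\times[0,1]$. Each fibre is embedded in such a manifold by $(u,t)\mapsto\theta_u(t)$, so it has dimension at most $\ndata$. For a continuous map of compact metric spaces, the dimension of the domain is at most that of the image plus the largest dimension of a fibre~\cite{hw}. The image thus has dimension at least $D+1-\ndata$. For small $U$, regularity implies that it is embedded in function space.
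\end{proof}

In a simple case, the label can be read off the final weights explicitly.

\begin{example*}
Take the architecture $(1,n,1,1)$ and the data $f(\pm1)=\pm y$, with $y>0$. By symmetry the biases vanish on the escape orbits, and $f(x)=a\tanh\big(\sum_jv_j\tanh(w_jx)\big)$. The flow gives $\dot v_j=g\tanh w_j$ and $\dot w_j=g\,v_j/\cosh^2w_j$, with a factor $g(t)$ common to all neurons. Hence $v_j^2-\sinh^2w_j$ is conserved, and $v_j=\sinh w_j$ on the orbits with $u_0=u_2=u_3=1$. The increasing function
\[
 \Psi(w)=e^{\cosh w}\tanh(w/2)
\]
then satisfies $d\Psi(w_j)/dt=g\,\Psi(w_j)$. So the vector $(\Psi(w_j))_j$ is a positive multiple of $u_1$ at all times. Since $\partial f(1)/\partial a$ is positive and increasing, the orbit converges exponentially to an interpolant. The first layer of this interpolant still determines $u_1$.
\end{example*}

\section{Conclusions and outlook}
\label{sec:conclusions}

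We have examined the two parts of the picture proposed in Ref.~\cite{cdk}, for gradient flow in the limit of vanishing initialisation.

First, for admissible exponents and under our two assumptions on the data, the scales of the layers affect the escape time and leave no trace in the law of the trajectory that follows. The hierarchy decides which layers move first and with what they align. The last stage nevertheless always selects the leading singular pair of $G$, and the directions in the hidden layers are always uniform.

Second, for tanh networks the data do not determine the limit. One unit vector per hidden layer survives the plateau and is converted by the non-linearity into a spread of the fitted function. At almost every finite time after the escape, and at infinite time in the setting of Theorem~\ref{thm:memory}(ii) with $D\geq\ndata$, this part of the error budget cannot be removed by shrinking the weights.

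We have not proved the limit law for all hierarchies. The missing step is Lemma~\ref{lem:cascade}. With several saddle levels, the stable set of a lower saddle could separate the parameter space, and our continuation argument does not cross it. We expect the conclusion to hold in general. The convergence in Theorem~\ref{thm:main} is not claimed to be uniform for infinite times, and we give no rate in $\eps$. Finite learning rates, adaptive optimisers, and the sum rules and positivity constraints of a full PDF fit also remain to be treated.

\appendix

\section{Critical points of the deep linear potential}
\label{app:chain}

We prove Lemma~\ref{lem:chain}.

\paragraph{Almost every orbit escapes.}
Since $p$ is affine in each scalar variable, $\nabla p$ has zero divergence, and its flow $\Phi_t$ preserves volume. Let $\mathcal N$ be the set of points in a closed ball about the origin on whose forward orbit $p\leq0$. On such an orbit $\varrho$ does not increase, so $\mathcal N$ is compact and $\Phi_1(\mathcal N)\subset\mathcal N$. The two sets have the same volume, and therefore
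\[
 \int_{\mathcal N}(p\circ\Phi_1-p)=0 .
\]
The integrand is positive except at the zeros of $\nabla p$, which form a null set. Hence $\mathcal N$ is null.

In the time $\int\varrho^{d-2}dt$, the direction $\omega$ follows the gradient ascent of $p$ on the sphere. Once $p(\omega)$ is positive it stays bounded below, so eq.~\eqref{eq:polar} gives $\varrho\to\infty$, in finite time if $d\geq3$. The new time is comparable to $\log\varrho$ and tends to infinity. An analytic gradient flow on a compact manifold converges~\cite{loj}, which proves (i).

\paragraph{Chains of length two.}
For $d=2$, $p$ is a quadratic form. The positive eigenvalues of its Hessian are the non-zero singular values of $B$, and $S$ is the unit sphere of the top eigenspace. This gives (ii) and (iii). From now on $d\geq3$.

\paragraph{Classification.}
At a positive critical point $\nabla p=\mu y$ with $\mu=d\,p>0$. The identity $y_{\ell+1}^T\nabla_{y_{\ell+1}}p=(\nabla_{y_\ell}p)\,y_\ell^T$ gives $y_{\ell+1}^Ty_{\ell+1}=y_\ell y_\ell^T$. Therefore
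\[
 y_\ell=\sum_{i=1}^kA_i\,v_{\ell,i}v_{\ell-1,i}^T,\qquad A_i>0,
\]
with orthonormal vectors $v_{\ell,1},\dots,v_{\ell,k}$ in each layer. The equations for $y_1$ and $y_d$ say that $(v_{d,i},v_{0,i})$ is a singular pair of $B$, with singular value $\mu A_i^{2-d}$. The Hessian on the sphere is $Q(\delta y)=\nabla^2p[\delta y,\delta y]-\mu|\delta y|^2$. On the $k$-dimensional space of variations of the $A_i$, it equals $(d-2)\mu|\delta y|^2$. If $k\geq2$ this space contains a tangent vector, so $Q$ has a positive direction. If $\rank B=1$, or if an inner width equals one, then necessarily $k=1$.

For $k=1$, let $s$ be the singular value and $A=d^{-1/2}$. Decompose a tangent vector orthogonally as
\[
 \delta y_\ell=t_\ell\,v_\ell v_{\ell-1}^T+\xi_\ell v_{\ell-1}^T+v_\ell\eta_{\ell-1}^T+E_\ell,
\]
where $\xi_\ell,\eta_\ell\perp v_\ell$, $E_\ell v_{\ell-1}=0$, $E_\ell^Tv_\ell=0$ and $\sum_\ell t_\ell=0$. Collecting the pairs of layers gives
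\[
 \nabla^2p[\delta y,\delta y]=2A^{d-2}\Big(s\sum_{\ell<j}t_\ell t_j+s\sum_{\ell=1}^{d-1}\xi_\ell\cdot\eta_\ell+\xi_d^TB\eta_0\Big),
\]
and hence
\begin{equation}
 -\frac{Q}{A^{d-2}}=2s\sum_\ell t_\ell^2+s\sum_{\ell=1}^{d-1}|\xi_\ell-\eta_\ell|^2+s\sum_\ell|E_\ell|^2+\Big[s|\xi_d|^2+s|\eta_0|^2-2\xi_d^TB\eta_0\Big].
\end{equation}
If $s$ is a simple singular value, the bracket is non-degenerate. The kernel of $Q$ then consists of the variations with $\xi_\ell=\eta_\ell$ in the inner layers and no other component, which are exactly the rotations of $v_1,\dots,v_{d-1}$. The bracket is positive definite for the largest singular value and indefinite for the others.

This proves (iii) and shows that $S$ is attracting. It also shows that every other positive critical point has an unstable direction. By the centre-stable manifold theorem, the orbits converging to such points form a null set, even when the points are not isolated~\cite{pp}. Together with (i), this proves (ii). \qed

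\section{The tangent vectors of a tanh network}
\label{app:indep}

We prove Lemma~\ref{lem:indep}. We work with complex-valued meromorphic functions of $x\in(0,1)$, and a prime denotes $d/dx$. We use the Kolchin--Ostrowski theorem~\cite{kolchin} in the following form. Let $\mathcal K\supset\mathbb C$ be a differential subfield, and let $e_1,\dots,e_n$ be non-zero with $e_j'/e_j\in\mathcal K$. If the $e_j$ are algebraically dependent over $\mathcal K$, then $\prod_je_j^{k_j}\in\mathcal K$ for some non-zero integer vector $k$.

Put $e_{\ell j}=\exp(2z_{\ell j})$, so that $h_{\ell j}=(e_{\ell j}-1)/(e_{\ell j}+1)$. Define the differential fields $\mathcal K_0=\mathbb C(x,\log x)$ and $\mathcal K_\ell=\mathcal K_{\ell-1}(e_{\ell1},\dots,e_{\ell n_\ell})$. We claim that the $e_{\ell j}$ of each hidden layer are algebraically independent over $\mathcal K_{\ell-1}$. Otherwise, at the first layer where this fails, $\exp(2k\cdot z_\ell)\in\mathcal K_{\ell-1}$ for some $k\neq0$.

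Suppose that $\ell=1$. Continued to $x\to+\infty$, every non-zero element of $\mathcal K_0$ is asymptotic to a multiple of $x^i(\log x)^j$, with integers $i,j$. For both of our curves, this forces $2k^TW_1$ to be an integer vector, contrary to the hypothesis.

Suppose that $\ell>1$, and choose $j$ with $(k^TW_\ell)_j\neq0$. View $\mathcal K_{\ell-1}$ as the field of rational functions of $e=e_{\ell-1,j}$ over the field of the other generators. The logarithmic derivative of any non-zero element has at most a simple pole at $e=-1$. But $(k\cdot z_\ell)'$ depends on $e$ only through the term $(k^TW_\ell)_j\,z_{\ell-1,j}'\,4e/(e+1)^2$. This has a double pole, because $e$ is not constant. The claim follows.

Now let a variation of the parameters satisfy $\delta z_L=0$ for all $x$. In each layer,
\[
 \delta z_{\ell+1}=\delta b_{\ell+1}+\delta W_{\ell+1}h_\ell+W_{\ell+1}\operatorname{diag}(1-h_{\ell j}^2)\,\delta z_\ell,
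\]
where the entries of $\delta z_\ell$ lie in $\mathcal K_{\ell-1}$. If $\delta z_{\ell+1}=0$, this polynomial in the algebraically independent $h_{\ell j}$ vanishes identically. The coefficient of $h_{\ell j}^2$ gives $\delta z_{\ell j}=0$, since the $j$-th column of $W_{\ell+1}$ is non-zero. The remaining coefficients give $\delta W_{\ell+1}=0$ and $\delta b_{\ell+1}=0$. Descending through the layers, we reach $\delta W_1X+\delta b_1=0$. The constant function and the components of $X$ are linearly independent, so the whole variation vanishes. \qed

\end{document}
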